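# Which rank correlations can be recovered from nonsynchronous financial data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two prices with independent increments are never recorded together. We determine which linear rank correlations of their synchronous returns can be recovered without a model for the copula or the margins. Spearman's rho always can. We estimate it at the root-$n$ rate for every copula when the margins have bounded densities and finite means, and at a polynomial rate uniformly over all laws with continuous margins. The second result rests on a new sum–difference inequality for the Kolmogorov distance. Among rank correlations that apply the same score to both assets, Spearman's is the only one identified. Even the sign of Kendall's tau is not identified. For Lévy processes recorded at staggered times, Kendall's tau is identified but cannot be estimated uniformly faster than logarithmically.

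## 1. Introduction

The risk of a portfolio depends on the joint law of its returns over a common period. Prices, however, are rarely recorded at common times. Stocks trade at different instants, and markets in different time zones close at different hours. Returns computed from such prices overlap only in part, which distorts their measured dependence. The best known symptom is the effect reported by Epps (1979).

For covariances the remedy is well understood; see Scholes and Williams (1977), Hayashi and Yoshida (2005) and Barndorff-Nielsen et al. (2011). Ogihara and Uehara (2026) treat drift and scale parameters of nonsynchronously observed Lévy processes. Less is known about nonlinear dependence. Bücher and Vetter (2013) estimate the Lévy copula of the jumps, allowing asynchronous sampling with a vanishing mesh. Christensen et al. (2026) estimate the copula of latent volatilities.

The copula of the returns themselves was taken up by Chakrabarti and Sen (2019). They correct Pearson's correlation by a factor that depends only on the arrival times, and look for a similar correction for general copulas. They work with Kendall's tau, study its attenuation under conditions of positive association, and propose a correction calibrated by simulation from a fitted model. This leaves open whether any rank correlation admits a consistent correction without a model.

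The question is one of measurement error, because the non-overlapping parts of two returns act as independent noise. Kitagawa, Nybom and Stuhler (2018) correct rank correlations approximately when such noise is small. Here it is as large as the signal. Deconvolution from Gaussian noise typically has logarithmic rates; see Fan (1991), and Dattner (2013) for the functional $P(X<Y)$.

Nonsynchronous data have one special feature: the noise is made of the same increments as the signal. In this paper we show that this rescues a precisely described part of the copula.

- Spearman's rho has a root-$n$ consistent estimator whatever the copula (Theorem 1). It can also be estimated uniformly over all laws with continuous margins (Theorem 3, which follows from Theorem 2).
- The mean of a function $J(u,v)$ of the two ranks is identified exactly when $J$ is a function affine in $u$ plus a function affine in $v$ (Theorem 4).
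- Kendall's tau is not identified. For Lévy processes with staggered closing times, uniform accuracy $\varepsilon$ needs at least $e^{c/\varepsilon}$ days for Kendall's tau, against $O(\varepsilon^{-2})$ days for Spearman's rho (Theorem 5).

Section 2 treats Spearman's rho and Section 3 other measures of association. Section 4 works out examples and Section 5 concludes. The proofs are collected in Appendix A.

## 2. Estimation of Spearman's rho

Number the recorded prices of two stocks, in time order, as ticks $0,\dots,N$. Each tick has a *label* saying whose price is recorded; the other price is missing. The $j$th *step* $(\xi_j,\eta_j)$ is the change of the two log-prices between ticks $j-1$ and $j$. Both log-prices start at zero. The data are the labels and the recorded prices. Our assumptions are as follows.

$\mathcal A_1$: The steps are independent of each other and of the labels.

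$\mathcal A_2$: One of the following two schemes holds. In each, $(X,Y)$ denotes the synchronous return of interest.

- **(S) Staggered closing times.** Stock 1 is recorded at even ticks and stock 2 at odd ticks. Odd steps have law $P_1$ and even steps have law $P_2$. The daily return $(X,Y)$ has law $P_1*P_2$.
- **(R) Random trading.** The labels are i.i.d., and both have positive probability. The steps have a common law $P_1$. For a fixed $h\ge1$, the return $(X,Y)$ over $h$ steps has law $P_1^{*h}$.

$\mathcal A_3$: The marginal distribution functions $F,G$ of $(X,Y)$ are continuous.

The step laws are unknown and otherwise arbitrary. A Lévy process recorded at two different daily closing times falls under (S). A Lévy process recorded at two independent Poisson streams of trades falls under (R).

Let $C$ be the copula of $(X,Y)$, and put $U=F(X)-\frac12$ and $V=G(Y)-\frac12$. Spearman's rho is $\rho=12E(UV)$. Throughout, $K$ and $c$ denote positive absolute constants.

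### 2.1 Pairing method

We pair returns so that the non-overlapping part has the same law as the overlapping part. Write $R^l[i,j]$ for the return of stock $l$ from tick $i$ to tick $j$.

> **Algorithm.**
>
> 1. Under (S), cut the record into blocks of 12 steps. Numbering ticks from 0 in each block, set
> $$S=R^1[0,4],\quad T=R^2[1,3]+R^2[5,7],\quad X''=R^1[10,12],\quad Y''=R^2[7,9].$$
> 2. Under (R), cut the record into blocks of $5h+3$ ticks and set
> $$S=R^1[0,2h],\quad T=R^2[h,3h],\quad X''=R^1[3h+1,4h+1],\quad Y''=R^2[4h+2,5h+2].$$
> Keep the block if these eight prices are recorded.

The number $n$ of blocks kept is $\lfloor N/12\rfloor$ under (S). Under (R) it is binomial with mean of order $N$. The blocks are chosen for simple proofs and not for economy. In this section we argue conditionally on the labels, with $n\geq 1$.

The output is an i.i.d. sample $(S_i,T_i,X_i'',Y_i'')$, $i\le n$, of the form
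$$S=X+X',\qquad T=Y+Y'. \tag{1}$$
Here $(X,Y),X',Y',X'',Y''$ are independent, $X',X''\sim F$ and $Y',Y''\sim G$.

Under (R) the horizon is counted in trades. For a Lévy process with Poisson trading, one may take $h=1$ and keep only blocks whose durations all lie in a chosen interval. The results then apply to returns whose calendar length lies in that interval.

### 2.2 Corrected estimator

As in the corrected-score method for measurement error (Stefanski, 1989), we look for a function $k$ with
$$E\,k(x+X')=F(x)-\tfrac12. \tag{2}$$
Then $k(S)$ is an unbiased proxy for the unobserved centred rank $U$.

Let $\varphi$ be the characteristic function of $F$, and write $\hat g(t)=\int e^{itx}g(x)\,dx$. Averaging over $X'$ multiplies a Fourier transform by $\bar\varphi$, while $dF$ has transform $\varphi$. So $k'$ should have transform $\varphi/\bar\varphi$. This ratio has modulus one, however fast $\varphi$ decays.

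**Definition 1.** Let $H$ be a distribution function with finite mean whose characteristic function $\chi$ is nonzero almost everywhere. Its *corrected score* $k_H$ is the function such that $k_H-\frac12\operatorname{sgn}$ lies in $L^2(\mathbb R)$ and has Fourier transform $(\chi/\bar\chi-1)/(-it)$.

Existence is shown in Lemma 1. The definition applies to every empirical distribution, whose characteristic function is analytic. Let $F_n,G_n$ be the empirical distribution functions of the $X_i''$ and the $Y_i''$. Our estimator is
$$\hat\rho=\frac{12}{n}\sum_{i=1}^n k_{F_n}(S_i)\,k_{G_n}(T_i). \tag{3}$$
It has no tuning parameter. If $F$ has density $f$, put $M(F)=\|f\|_\infty E|X-X'|$. This number does not depend on location or scale.

**Theorem 1.** *Assume $\mathcal A_1$–$\mathcal A_3$ and $M(F),M(G)\le M<\infty$. The copula is arbitrary.*

*(a) $E(\hat\rho-\rho)^2\le KM^2/n$.*

*(b) If the characteristic functions of $F$ and $G$ are nonzero almost everywhere, then $\sqrt n(\hat\rho-\rho)\to N(0,\sigma^2)$ in law, where*
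$$\sigma^2=144\operatorname{Var}\big(k_F(S)k_G(T)\big)+E\,I_1(X'')^2+E\,I_2(Y'')^2\in(0,\infty).$$
*Here $I_1(z)=12E\big[V\{1(z\le X)-\tfrac12-k_F(X+z)\}\big]$, and $I_2$ is defined symmetrically.*

See Appendix A.1 for the proof.

The rate is optimal. Gaussian steps with correlations $0$ and $N^{-1/2}$ cannot be told apart consistently, even if both prices are always recorded. The condition in (b) holds for both Lévy models described above, and for all margins with an exponential moment. Student's interval, applied to estimates from a fixed number of equal subsamples, gives an asymptotically exact confidence interval.

### 2.3 Arbitrary margins

With synchronous data, a rank correlation needs no condition on the margins beyond continuity. To obtain such a result here, we must pass from the law of $X+X'$ to that of $X-X'$ in a distance that does not refer to a scale.

For a real signed measure $\mu$ on $\mathbb R$, let $\check\mu$ be its reflection and $|\mu|$ its variation measure. Put $\|\mu\|=\sup_I|\mu(I)|$, the supremum over all intervals.

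**Theorem 2.** *If $a,b$ are signed measures with $|a|(\mathbb R),|b|(\mathbb R)\le1$, then*
$$\|\check a*b\|\le K\,\|a*b\|^{1/20}.$$

See Appendix A.2 for the proof.

In particular, let $Z$ be independent of $X_1,X_2$. If $X_1+Z$ and $X_2+Z$ are within $\delta$ in Kolmogorov distance, then $X_1-Z$ and $X_2-Z$ are within $K\delta^{1/20}$. The statement resembles Ruzsa's sum–difference inequalities for sets (Tao and Vu, 2006, Chapter 2). The use of arithmetic structure to bound Kolmogorov distances uniformly over all laws goes back to Arak; see Arak and Zaitsev (1988).

The exponent cannot exceed $1/2$. Indeed, for $a=b=\frac1{2r}\sum_{i=1}^r(\delta_{4^i}-\delta_{4^i+1})$ we have $\|a*b\|\le r^{-2}$, while $(\check a*b)(\{0\})=1/(2r)$.

By duality, Theorem 2 gives approximate solutions of (2) with controlled variation. Using them in (3) leads to the next result.

**Theorem 3.** *There is an estimator $\tilde\rho$ such that*
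$$E|\tilde\rho-\rho|\le Kn^{-1/80}$$
*for every model satisfying $\mathcal A_1$–$\mathcal A_3$.*

See Appendix A.3 for the construction and proof. The content of the theorem is its uniformity; we do not claim that the exponent is optimal.

## 3. Extension to general measures of association

A quantity is *identified* in a class of models if it takes the same value in any two of them whose data have the same law for every $N$. This section concerns the whole record, not only the paired sample.

### 3.1 Linear rank correlations

For $J\in L^2((0,1)^2)$, put $\theta_J=E\,J(F(X),G(Y))$. This is well defined whenever the copula has a bounded density.

**Theorem 4.** *Fix either scheme in $\mathcal A_2$. Then $\theta_J$ is identified among the models whose copula has a bounded density if and only if, almost everywhere,*
$$J(u,v)=a_0(v)+u\,a_1(v)+b_0(u)+v\,b_1(u) \tag{4}$$
*for some $a_0,a_1,b_0,b_1\in L^2(0,1)$. If $J$ is given by (4), then $\theta_J$ is identified among all models satisfying $\mathcal A_1$–$\mathcal A_3$.*

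See Appendix A.4 for the proof.

The identified linear functionals are thus those determined by the two rank regressions $E(U\mid V)$ and $E(V\mid U)$. A product $\psi_1(u)\psi_2(v)$ has the form (4) only if one factor is affine. Hence Spearman's rho is the only identified rank correlation that uses the same score for both stocks.

Blomqvist's beta, the normal scores correlation and the value of $C$ at any interior point are not identified. Neither are Gini's gamma and Spearman's footrule, for which $\partial_u^2\partial_v^2J\neq0$ as a distribution.

### 3.2 Kendall's tau

Kendall's tau is $\tau=E\operatorname{sgn}\{(X-\tilde X)(Y-\tilde Y)\}$, where $(\tilde X,\tilde Y)$ is an independent copy of $(X,Y)$. It is quadratic in the copula and needs a separate argument.

**Theorem 5.**

*(a) Under either scheme there are models with $\tau>0$ and with $\tau<0$ whose data have exactly the same law as for two independent stocks. Their steps have smooth bounded densities and finite variances.*

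*(b) Consider scheme (S) with equally spaced ticks. Let $\mathcal L$ be the class of Lévy processes with finite variance and $M(F),M(G)\le3$. For all large $N$,*
$$\inf_{\hat\tau}\sup_{\mathcal L}E|\hat\tau-\tau|\ge\frac c{\log N},\qquad \inf_{\hat C}\sup_{\mathcal L}E\|\hat C-C\|_\infty\ge\frac c{\log N},$$
*where the infima are over all estimators.*

See Appendix A.5 for the proof.

On $\mathcal L$ the copula is identified, because infinitely divisible characteristic functions have no zeros. On the same class, Theorem 1 estimates Spearman's rho at the rate $N^{-1/2}$.

Under (R), the negative statements remain true if durations independent of the steps are also recorded. They concern the general step model, and not its Lévy submodel with Poisson trading.

## 4. Examples

**Symmetric margins.** If $F$ is symmetric about zero, then $k=\frac12\operatorname{sgn}$ solves (2). If $G$ is also symmetric about zero, then for every copula
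$$\rho=3\,E[\operatorname{sgn}S\,\operatorname{sgn}T].$$
This is the classical sign representation of Spearman's rho (Kruskal, 1958), with the non-overlapping returns supplying the independent copies. The sample version is exactly unbiased, with variance $(9-\rho^2)/n$. So a correction factor that is free of the copula, of the kind sought by Chakrabarti and Sen (2019), does exist. It equals 3, and it turns the sign correlation of the paired returns into Spearman's rho.

**A skewed margin.** For the standard exponential law, $\varphi/\bar\varphi=-1+2/(1-it)$. Hence $k_F(x)=\frac12-2e^{-x}$ for $x>0$. One checks directly that $Ek_F(x+X')=\frac12-e^{-x}$ for $x\geq0$.

**Parametric copulas.** Suppose $C=C_\theta$ with $\theta$ in an open interval, and that $\theta\mapsto\rho(\theta)$ has a continuous nonzero derivative. Define $\hat\theta$ by $\rho(\hat\theta)=\hat\rho$. Under the conditions of Theorem 1(b), the delta method gives
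$$\sqrt n(\hat\theta-\theta)\to N\big(0,\sigma^2/\rho'(\theta)^2\big).$$
No model for the margins and no calibration by simulation is needed.

**Extreme-value copulas.** Write $C(e^{-x},e^{-y})=e^{-\ell(x,y)}$, with $\ell$ homogeneous of degree one. Theorem 4 identifies
$$\frac1y\int_0^1C(u,e^{-y})\,du=\int_0^\infty e^{-y\{s+\ell(s,1)\}}\,ds,\qquad y>0.$$
By uniqueness of Laplace transforms, this determines the increasing function $s+\ell(s,1)$. Within this class the whole copula is therefore identified.

## 5. Conclusion and future directions

Spearman's rho and Kendall's tau are often used interchangeably, but they behave very differently on nonsynchronous data. The smoothing in the definition of a rank exactly offsets the noise from the non-overlapping returns. This makes Spearman's rho recoverable without a model. Any consistent correction of Kendall's tau must rely on further assumptions.

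Several questions remain. We do not know the best exponents in Theorems 2 and 3. The hidden values of $\tau$ in our examples are small, and the largest possible value is unknown. Our pairing discards data, so an efficient version and a numerical study would be useful. Microstructure noise, volatility clustering and general renewal sampling in calendar time are not covered.

## Appendix A. Proofs

We write $A\lesssim B$ or $A=O(B)$ when $|A|\le KB$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $H,\chi$ be as in Definition 1, and put $\omega_H=\chi/\bar\chi$. Then $k_H$ exists, and for a median $m$ of $H$,*
$$\big\|k_H-\tfrac12\operatorname{sgn}(\cdot-2m)\big\|_2^2\le4\int H(1-H)\,dx. \tag{5}$$
*For any distribution function $F$ with finite mean and characteristic function $\varphi$, the function $\int k_H(x+z)F(dz)-F(x)+\frac12$ has Fourier transform $(\omega_H\bar\varphi-\varphi)/(-it)$.*

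*Proof.* The distance from $e^{itm}$ to the line through $0$ and $\chi(t)$ is $|\sin(\arg\chi-tm)|$. Hence
$$|\omega_H-e^{2itm}|=2|\sin(\arg\chi-tm)|\le2|\chi-e^{itm}|.$$
Now $(\chi-e^{itm})/(-it)$ is the transform of $H-1_{[m,\infty)}$, and the square of this function is at most $H(1-H)$. Also $(e^{2itm}-1)/(-it)$ is the transform of $\frac12\operatorname{sgn}(\cdot-2m)-\frac12\operatorname{sgn}$. Existence and (5) follow from Plancherel's theorem.

For the last claim, write $k_H=r+\frac12\operatorname{sgn}$ and let $Z\sim F$. Almost everywhere, the function in question equals $Er(x+Z)+\{P(-Z\le x)-F(x)\}$. The two terms have transforms $\bar\varphi(\omega_H-1)/(-it)$ and $(\bar\varphi-\varphi)/(-it)$. ∎

*Part (a).* Let $\varphi_n$ be the characteristic function of $F_n$ and $\omega_n=\varphi_n/\bar\varphi_n$. Put
$$e_1(x)=\int k_{F_n}(x+z)F(dz)-F(x)+\tfrac12,$$
and define $e_2$ in the same way from $G$. Since $\omega_n\bar\varphi_n=\varphi_n$, Lemma 1 gives
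$$-it\,\hat e_1=\omega_n\bar\varphi-\varphi=(\varphi_n-\varphi)-\omega_n(\bar\varphi_n-\bar\varphi). \tag{6}$$
Thus $\|e_1\|_2\le2\|F_n-F\|_2$. Using $\int F(1-F)=\frac12E|X-X'|$, we obtain
$$E\int e_1^2\,dF\le 2M/n. \tag{7}$$

Put $[g]_F^2=\sup_x\int g(x+z)^2F(dz)$. By (5),
$$E[k_{F_n}]_F^2\le\tfrac12+8\|f\|_\infty E\int F_n(1-F_n)\le\tfrac12+4M.$$
The same bounds hold for $G$. By (1), for fixed functions $g_1,g_2$,
$$E\,g_1(S)^2g_2(T)^2\le[g_1]_F^2\,[g_2]_G^2. \tag{8}$$

Condition on $F_n$ and $G_n$, which are independent of each other and of the pairs. By (8), the conditional variance of $\hat\rho$ has mean at most $144(\frac12+4M)^2/n$. The conditional bias is
$$12E\big[Ve_1(X)+Ue_2(Y)+e_1(X)e_2(Y)\ \big|\ F_n,G_n\big]. \tag{9}$$
By (7) and the Cauchy–Schwarz inequality, its mean square is $O(M/n+M^2/n^2)$. Finally $M\ge2\int F(1-F)\,dF=\frac13$, and (a) follows.

*Part (b).* Let $\omega=\varphi/\bar\varphi$. Then $\omega_n(t)\to\omega(t)$ almost surely for almost every $t$. Near zero we have $|\varphi|\ge\frac12$, so (6) gives $|\omega_n-\omega|\le4|\varphi_n-\varphi|$ there. Together with dominated convergence away from zero, this shows that $\|k_{F_n}-k_F\|_2\to0$ in probability. Hence $[k_{F_n}-k_F]_F\to0$ in probability, and likewise for $G$.

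By (8), $\hat\rho$ minus its conditional mean therefore equals
$$\frac1n\sum_i\{12k_F(S_i)k_G(T_i)-\rho\}+o_P(n^{-1/2}).$$

It remains to expand (9), whose last term is $O_P(1/n)$. Put $g_z(x)=1(z\le x)-\frac12-k_F(x+z)$. Lemma 1, applied to a point mass, shows that $g_z$ has transform $(e^{itz}-\omega e^{-itz})/(-it)$. By (6), the function $e_1-n^{-1}\sum_ig_{X_i''}$ has transform
$$(\omega-\omega_n)(\bar\varphi_n-\bar\varphi)/(-it).$$

The quantity $nE|\omega-\omega_n|^2|\varphi_n-\varphi|^2/t^2$ tends to zero for almost every $t$. This follows from Cauchy–Schwarz, since $n^2E|\varphi_n-\varphi|^4$ is bounded. It is also dominated by the integrable function $4(1-|\varphi|^2)/t^2$. Hence
$$\Big\|e_1-\frac1n\sum_ig_{X_i''}\Big\|_2=o_P(n^{-1/2}).$$
As the marginal densities are bounded, (9) equals $n^{-1}\sum_i\{I_1(X_i'')+I_2(Y_i'')\}+o_P(n^{-1/2})$.

The functions $I_1,I_2$ are bounded because $[k_F]_F,[k_G]_G<\infty$, and they are centred by (2). The central limit theorem now applies. The limit variance is positive because $E[k_F(S)k_G(T)\mid X,Y]=UV$ is not constant. ∎

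### A.2 Proof of Theorem 2

The transforms of $a*b$ and $\check a*b$ have the same modulus. This controls $\check a*b$ at any single order of magnitude, but the measures may be spread over arbitrarily many orders. We treat a bounded number of them one at a time. On the remaining ranges we show that the sign of a sum obeys an approximate product rule.

The *scale* of $x\ne0$ is $\lfloor\log_2|x|\rfloor$. The next count is a form of a lemma of Goemans; see Radzik (1992).

**Lemma 2.** *The nonzero integer combinations of $r$ real numbers, with coefficients at most $D$ in modulus, occupy $O(r\log(2rD))$ scales.*

*Proof.* Suppose they occupy at least $2j$ scales. Using every second occupied scale, choose $j$ positive combinations, each more than twice the next. Their $2^j$ subset sums are distinct and have coefficients at most $jD$ in modulus. So $2^j\le(2jD+1)^r$, which gives the bound. ∎

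Put $\sigma=\check a*b$ and $m=|a|+|b|$, and write $\sigma(g)=\int g\,d\sigma$. Let $0<\varepsilon<\frac12$ satisfy $\|a*b\|\le\delta:=\varepsilon^{18}$, and put $L=\lceil\log_2(1/\delta)\rceil$. We shall prove
$$|\sigma(\operatorname{sgn})|\lesssim\varepsilon L. \tag{10}$$

This suffices. Translating $b$ gives the same bound for $\sigma(\operatorname{sgn}(\cdot-x))$, and $|\sigma(\mathbb R)|=|(a*b)(\mathbb R)|\le\delta$. These bound $\sigma((x,\infty))$ whenever $x$ is not an atom. Taking limits gives $\|\sigma\|\lesssim\varepsilon L\lesssim\delta^{1/20}$. The case $\|a*b\|\ge2^{-18}$ is trivial.

**Step 1: a single scale.** The triangle function $\Lambda_\ell(x)=(1-|x|/\ell)_+$ is the characteristic function of the Fejér law $\kappa_\ell$. It is also an average of indicators of intervals. So for a real signed measure $\mu$,
$$\int|\hat\mu|^2d\kappa_\ell=\int(\Lambda_\ell*\mu)\,d\mu\le\|\mu\|\,|\mu|(\mathbb R). \tag{11}$$
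In particular,
$$\int|\hat a\hat b|\,d\kappa_\ell\le\sqrt\delta\qquad\text{for all }\ell>0. \tag{12}$$
The density of $\kappa_\ell$ is at least $c\ell$ on $[-1/\ell,1/\ell]$. Thus the average of $|\hat\sigma|=|\hat a\hat b|$ over any interval centred at zero is $O(\sqrt\delta)$.

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $k\in\mathbb Z$ put
$$s_k(x)=\operatorname{sgn}(x)\{\chi(2^{-k}x)-\chi(2^{1-k}x)\}.$$
Then $s_k$ is supported in $2^{k-1}\le|x|\le2^{k+1}$. Also $\sum_ks_k=\operatorname{sgn}$ and $\sum_k|s_k|\le1$. Since $\hat s_0$ decays rapidly,
$$|\sigma(s_k)|\lesssim\int|\hat s_0(t)|\,|\hat\sigma(2^{-k}t)|\,dt\lesssim\sqrt\delta=\varepsilon^9. \tag{13}$$

**Step 2: the remaining ranges of scales.** Using quantiles of $m$, choose a nonempty set $Q$ of $O(\varepsilon^{-2})$ points such that every interval missing $Q$ has $m$-mass at most $\varepsilon^2$. Choose $Q'$, with $O(\varepsilon^{-4})$ points, in the same way for the level $\varepsilon^4$. Let $\Gamma_d$ be the set of integer combinations of $Q$ with coefficients at most $d$ in modulus. Put $D=\lceil\varepsilon^{-4}\rceil+3$.

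*Mark* the scales of all nonzero elements of $\Gamma_{2D}$. Also mark $O(\varepsilon^{-2})$ quantiles of the scale of $\operatorname{dist}(x,Q)$ under $m$. Choose them so that this scale falls in any given run of unmarked integers with $m$-mass at most $\varepsilon^2$. By Lemma 2, there are $O(\varepsilon^{-2}L)$ marks in all.

Fix a large integer $k_0$. An *epoch* is a maximal run $e=[k_1,k_2]$ of integers in $[-k_0,k_0]$ at distance more than $L+2$ from every mark. There are $O(\varepsilon^{-2}L)$ epochs, and they cover all but $O(\varepsilon^{-2}L^2)$ integers of $[-k_0,k_0]$.

Put $r_e=2^{k_1-L}$ and $\ell_e=2^{k_2+L}$. Call $x$ *anchored* in the epoch $e$ if $\operatorname{dist}(x,Q)\le r_e$. The scales from $k_1-L-2$ to $k_2+L+2$ are unmarked, which gives three facts.

1. Two points of $\Gamma_D$ at distance at most $4\ell_e$ are at distance less than $r_e$.
2. In an interval of length at most $2\ell_e$, the unanchored points have $m$-mass at most $\varepsilon^2$. This is clear if the interval misses $Q$. Otherwise these points have $\operatorname{dist}(x,Q)\in(r_e,2\ell_e]$, and the choice of marks applies.
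3. The ranges $[r_e,\ell_e]$ of different epochs are disjoint, since a mark separates any two epochs.

For $3\le d\le D$, put
$$\beta_e=m\{x:\operatorname{dist}(x,\Gamma_d)\le2^{k_2+1}<\operatorname{dist}(x,\Gamma_{d-2})\}.$$
For a given $e$, each $x$ is counted for at most two values of $d$. By averaging, we can therefore fix one $d$ such that
$$\sum_e\beta_e\lesssim\varepsilon^2L. \tag{14}$$

Call an integer $k$ *heavy* if, for one of the two signs,
$$(m\otimes m)\{(x,y):2^{k-2}\le\operatorname{dist}(y\pm x,\Gamma_D)\le2^{k+1}\}>\varepsilon^8.$$
There are $O(\varepsilon^{-8})$ heavy integers. Let $g_e$ be the sum of $s_k$ over those $k\in e$ that are not heavy.

By (13), the omitted $k\in[-k_0,k_0]$ contribute $O(\varepsilon)$ in total. Letting $k_0\to\infty$, we see that (10) follows once we show, uniformly in $k_0$, that
$$\sum_e|\sigma(g_e)|\lesssim\varepsilon L. \tag{15}$$

The function $g_e$ is odd, bounded by 1 and supported in $2^{k_1-1}\le|x|\le2^{k_2+1}$. Its Lipschitz constant is $O(2^{-k_1})$, so shifting its argument by $O(r_e)$ changes it by $O(\delta)$. Its total variation is $O(\varepsilon^{-8})$, because a sum of $s_k$ over consecutive $k$ telescopes.

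Let $\pi(x)$ be a nearest point of $\Gamma_d$ to $x$, and put
$$\gamma_e(x)=g_e(x-\pi(x)),$$
$$w_e=m\{\operatorname{dist}(x,\Gamma_d)\in[r_e,\ell_e]\}+m\{\operatorname{dist}(x,Q')\in[r_e,\ell_e]\}.$$
Then $\int|\gamma_e|\,dm\le w_e$, and $\sum_ew_e\le4$ by fact 3.

**Step 3: the product rule.** Fix $e$, and write $\Lambda=\Lambda_{\ell_e}$ and $\kappa=\kappa_{\ell_e}$. Let $z\in\Gamma_{d-1}$, choose either sign, and put $\zeta=y\pm x-z$. We claim that
$$\iint\big|g_e(\zeta)-\{\gamma_e(y)\pm\gamma_e(x)\}\Lambda(\zeta)\big|\,m(dx)\,m(dy)\lesssim\varepsilon^2w_e+\varepsilon^4L. \tag{16}$$
The integrand vanishes unless $|\zeta|\le\ell_e$, which we now assume.

Suppose first that $x$ is within $r_e$ of some $q\in Q$. Then $\gamma_e(x)=0$. The point $z'=z\mp q$ lies in $\Gamma_d$, and $|\zeta-(y-z')|\le r_e$. Hence $|\pi(y)-z'|\le2|y-z'|\le4\ell_e$, and fact 1 gives $|\pi(y)-z'|<r_e$. It follows that $\gamma_e(y)=g_e(\zeta)+O(\delta)$. Since $\Lambda=1+O(\delta)$ on the support of $g_e$, the integrand is $O(\delta)$.

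If $y$ is within $r_e$ of $q\in Q$, the same argument with $z'=\pm(z-q)$ gives $\gamma_e(x)=g_e(\pm\zeta)+O(\delta)$. The integrand is again $O(\delta)$.

Now consider pairs in which neither point is anchored. By fact 2, the terms containing $\gamma_e$ contribute $O(\varepsilon^2w_e)$. To bound the integral of $|g_e(\zeta)|$, we may assume $|\zeta|\ge4r_e$. Let $\Delta$ be the larger of $\operatorname{dist}(x,Q')$ and $\operatorname{dist}(y,Q')$. There are three cases.

- *Case $\Delta>|\zeta|$.* If $\operatorname{dist}(y,Q')>|\zeta|$, then $y$ lies in the component of $\mathbb R\setminus Q'$ containing $z\mp x$. That component is determined by $x$ and has mass at most $\varepsilon^4$. The other possibility is symmetric. The contribution is $O(\varepsilon^4)$.
- *Case $|\zeta|/4<\Delta\le|\zeta|$.* One of the points is counted in $w_e$. The other is an unanchored point of an interval of length $2\ell_e$ determined by the first. By fact 2 the contribution is $O(\varepsilon^2w_e)$.
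- *Case $\Delta\le|\zeta|/4$.* Then $|\zeta|$ is within a factor 2 of $|q'\pm q-z|$ for some $q,q'\in Q'$. By Lemma 2 applied to $Q'\cup\{z\}$, only $O(\varepsilon^{-4}L)$ indices $k$ have $s_k(\zeta)\ne0$ for such a pair. If $k\in e$ and $s_k(\zeta)\ne0$, then fact 1 gives
$$\operatorname{dist}(y\pm x,\Gamma_D)\in[\,|\zeta|-r_e,|\zeta|\,]\subset[2^{k-2},2^{k+1}].$$
So each such $k$ that is not heavy contributes at most $\varepsilon^8$. The total is $O(\varepsilon^4L)$.

This proves (16).

**Step 4: the plus sign.** Put $a'=\gamma_ea$, $b'=\gamma_eb$ and $\nu=a'*b+a*b'$. Then $|\nu|(\mathbb R)\le w_e$. Integration by parts gives
$$\Big|\int g_e(\cdot-z)\,d(a*b)\Big|\lesssim\delta\varepsilon^{-8}=\varepsilon^{10}.$$
So (16) with the plus sign yields, for $z\in\Gamma_{d-1}$,
$$|(\Lambda*\nu)(z)|\lesssim\varepsilon^2w_e+\varepsilon^4L. \tag{17}$$
The function $\Lambda*\nu$ has Lipschitz constant $O(1/\ell_e)$. Hence (17) also holds for all $z$ within $2^{k_2+2}$ of $\Gamma_{d-1}$.

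Each of the two convolutions in $\nu$ has one primed and one unprimed factor. Split $\nu=\nu_1+\nu_2+\nu_3$ as follows.

- In $\nu_1$, the unprimed factor is restricted to unanchored points. By fact 2, $\sup|\Lambda*\nu_1|\le\varepsilon^2w_e$. So $|\int(\Lambda*\nu)\,d\nu_1|=|\int(\Lambda*\nu_1)\,d\nu|\le\varepsilon^2w_e^2$.
- In $\nu_2$, the unprimed factor is restricted to anchored points, and the primed factor to points within $2^{k_2+1}$ of $\Gamma_{d-2}$. Then (17) holds on the support of $\nu_2$, and $|\nu_2|(\mathbb R)\le w_e$.
- The remainder satisfies $|\nu_3|(\mathbb R)\le\beta_e$, while $\sup|\Lambda*\nu|\le w_e$.

By the identity in (11),
$$\int|\hat\nu|^2d\kappa\lesssim\varepsilon^2w_e^2+w_e(\varepsilon^4L+\beta_e). \tag{18}$$

**Step 5: the minus sign.** Apply (16) with the minus sign and $z=0$:
$$\sigma(g_e)=\int\Big(\widehat{b'}\,\overline{\hat a}-\hat b\,\overline{\widehat{a'}}\Big)d\kappa+O(\varepsilon^2w_e+\varepsilon^4L).$$
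Put $A=\widehat{a'}\,\hat b$ and $B=\hat a\,\widehat{b'}$, so that $A+B=\hat\nu$. The modulus of the integrand is at most
$$|A|+|B|\le|A+B|+2\sqrt{|AB|}\le|\hat\nu|+2w_e|\hat a\hat b|^{1/2}.$$
By (12) and (18),
$$|\sigma(g_e)|\lesssim\varepsilon w_e+\sqrt{w_e(\varepsilon^4L+\beta_e)}+w_e\delta^{1/4}+\varepsilon^4L.$$
Sum over the $O(\varepsilon^{-2}L)$ epochs, using $\sum w_e\le4$, the bound (14) and Cauchy–Schwarz. This gives (15). ∎

### A.3 Proof of Theorem 3

For $B\ge1$, let $\mathcal K_B$ be the set of functions on $\mathbb R$ that are bounded by $B$ and have total variation at most $2B$. We claim that for every finitely supported law $H$ there is $k\in\mathcal K_B$ with
$$\sup_x\Big|\int k(x+z)H(dz)-H(x)+\tfrac12\Big|\le KB^{-1/19}. \tag{19}$$

The set $\mathcal K_B$ is convex, and compact under pointwise convergence. For each $x$, the integral is continuous in $k$. So it is enough to prove (19) with $x$ restricted to an arbitrary finite set.

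By the minimax theorem, the smallest possible value of the left side is then
$$\max_b\ \min_{k\in\mathcal K_B}\Big\{\int(H-\tfrac12)\,db-\int k\,d(H*b)\Big\},$$
where $b$ runs over signed measures on that finite set with $|b|(\mathbb R)\le1$.

Put $\delta=\|H*b\|$. The first integral equals $(\check H*b)([0,\infty))-\frac12(\check H*b)(\mathbb R)$, which is at most $K\delta^{1/20}$ by Theorem 2. A suitable choice $k=\pm B1_I$ makes the second integral equal to $B\delta$. Since $\sup_{\delta\geq0}(K\delta^{1/20}-B\delta)\lesssim B^{-1/19}$, the claim follows.

Take $B=n^{19/80}$. Enumerate the uniform laws on $n$ distinct rationals, and fix a solution of (19) for each. Let $H$ be the first of these laws with $\|H-F_n\|_\infty\le2/n$. It exists almost surely because $F$ is continuous. Let $k_1$ be its solution, and obtain $k_2$ from $G_n$ in the same way. These choices are measurable. Set
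$$\tilde\rho=\frac{12}n\sum_ik_1(S_i)k_2(T_i).$$

Define $e_1,e_2$ as in Appendix A.1, with $k_1,k_2$ as the scores. By (19) and the bound on the variation of $k_1$,
$$\|e_1\|_\infty\lesssim B^{-1/19}+B\big(\|F_n-F\|_\infty+1/n\big).$$
Since $E\|F_n-F\|_\infty\lesssim n^{-1/2}$, we get $E\|e_1\|_\infty\lesssim n^{-1/80}$. The same holds for $e_2$, which is independent of $e_1$. So the conditional bias (9) has mean absolute value $O(n^{-1/80})$. The conditional standard deviation is at most $12B^2n^{-1/2}=12n^{-1/40}$. ∎

### A.4 Proof of Theorem 4

Our counterexamples use characteristic functions that agree near the origin, a classical device (Feller, 1971, Section XV.2). The next lemma shows when the entire record fails to separate them.

**Lemma 3.** *Suppose the $j$th step has characteristic function $\phi_j^0+\phi_j^1$. Assume that $\phi_j^0$ is a characteristic function vanishing outside $(-1,1)^2$, and that $\phi_j^1(s,t)=0$ whenever $|s|<1$ or $|t|<1$. Then the data have the same law as when the steps have characteristic functions $\phi_j^0$.*

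*Proof.* Condition on the labels. A linear combination of the recorded prices has the form $\sum_{j=1}^N(s_j\xi_j+t_j\eta_j)$. Put $(s_{N+1},t_{N+1})=(0,0)$. Only one price is recorded at tick $j$, so $(s_j,t_j)$ and $(s_{j+1},t_{j+1})$ differ in at most one coordinate.

If all these points lie in $(-1,1)^2$, the two products of characteristic functions agree. Otherwise, the last point outside this square has one coordinate in $(-1,1)$. Both $\phi^0_j$ and $\phi^1_j$ vanish there, so both products are zero. ∎

*Sufficiency.* The margins $F,G$ are identified. So is the law of $(X+W,Y)$, for some $W$ independent of $(X,Y)$ whose law is identified. Under (S), use $(R^1[0,4],R^2[1,3])$, for which $W\sim F$. Under (R), use $(R^1[0,h+2],R^2[1,h+1])$, for which $W$ is a sum of two steps of stock 1.

In both cases the characteristic function of $W$ vanishes only where $\varphi$ does. Hence $\bar\varphi(s)Ee^{i(sX+tY)}$ is identified for all $s,t$. This is the characteristic function of $(X-X',Y)$. It determines
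$$E[F(X)a_1(G(Y))]=E[1(X-X'>0)\,a_1(G(Y))].$$
The term with $b_1$ is symmetric, and the other two terms of (4) have constant means.

*Necessity.* It suffices to use i.i.d. steps; under (S) we take $P_1=P_2$ and $h=2$. Let $f_0$ be the density proportional to $(\sin(x/4)/x)^4$. It has variance 12. Its characteristic function $\varphi_0$ is an even cubic spline, positive on $(-1,1)$ and zero elsewhere. Put $f_*=f_0^{*h}$, with distribution function $F_*$.

Let $Z\sim f_0$. Let $W$ be independent of $Z$, with values in $\{-1,0,\sqrt2\}$ and $P(W=0)=q_0>0$. For $R>0$, let $\mu$ be the density of $Z+RW$. For $\lambda\ge2$ and $\vartheta\in\mathbb R$, put
$$\alpha_0(x)=q_0f_0(x)\cos(\lambda x+\vartheta).$$
Then $|\alpha_0|\le\mu$. Moreover $\hat\mu$ vanishes outside $(-1,1)$, and $\hat\alpha_0$ vanishes on $[-1,1]$.

Take a second such pair $(\tilde\mu,\tilde\alpha_0)$, with its own parameters. By Lemma 3, the step densities
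$$\mu\otimes\tilde\mu\qquad\text{and}\qquad\mu\otimes\tilde\mu+\alpha_0\otimes\tilde\alpha_0$$
give the same law of the data.

Under the second one, $(X,Y)$ has density $f_R\otimes\tilde f_R+\alpha\otimes\tilde\alpha$, because the cross terms of the convolution vanish. Here $f_R=\mu^{*h}$ and
$$\alpha(x)=\alpha_0^{*h}(x)=2^{1-h}q\,f_*(x)\cos(\lambda x+h\vartheta),\qquad q=q_0^h.$$
Let $F_R$ be the distribution function of $f_R$, and put $A=(\alpha/f_R)\circ F_R^{-1}$. Then $|A|\le1$, and the two copula densities are $1$ and $1+A\otimes\tilde A$.

So if $\theta_J$ is identified, $J$ is orthogonal to $\mathcal H\otimes\mathcal H$, where $\mathcal H$ is the closed span in $L^2(0,1)$ of all such functions $A$. Equivalently, $J\in\mathcal H^\perp\otimes L^2+L^2\otimes\mathcal H^\perp$. To obtain (4), it remains to show that every $\psi\in\mathcal H^\perp$ is affine.

Such a $\psi$ satisfies $\int\psi(F_R(x))\alpha(x)\,dx=0$. Let $W_1,\dots,W_h$ be independent copies of $W$. Their sum is zero only when all of them are zero. Hence, as $R\to\infty$,
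$$F_R(x)\to p+qF_*(x),\qquad p=P(W_1+\dots+W_h<0).$$
Varying the law of $W$ gives all $p,q>0$ with $p+q<1$.

For continuous $\psi$ on $[0,1]$, we may pass to the limit under the integral. Both the integrals and their limit are bounded by $\|\psi\|_{L^1}$, so the passage is valid for all $\psi\in L^2$. Varying $\vartheta$, we obtain
$$\int\psi\big(p+qF_*(x)\big)f_*(x)e^{i\lambda x}\,dx=0\qquad(\lambda\ge2).$$

Convolving in $p$ with a smooth bump gives the same identity for the mollification $\psi_0$ of $\psi$, on a slightly smaller range. Differentiate twice in $q$ and let $q\to0$:
$$\psi_0''(p)\int F_*(x)^2f_*(x)e^{i\lambda x}\,dx=0\qquad(\lambda\ge2).$$

We now use the theorem of supports (Hörmander, 1990, Theorem 4.3.3). It states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.

The transforms of $F_*$ and $f_*$ both have support $[-1,1]$. Hence 3 lies in the support of the transform of $F_*^2f_*$, and the last integral is nonzero for some $\lambda>2$. Thus every mollification of $\psi$ is affine, and so is $\psi$. ∎

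### A.5 Proof of Theorem 5

The integrals $\frac1{i\pi}\int_{\epsilon<|t|<1/\epsilon}e^{itx}\,dt/t$ converge boundedly to $\operatorname{sgn}x$. So if $(X,Y)$ has characteristic function $\Phi$, then
$$\tau=-\frac1{\pi^2}\lim_{\epsilon\to0}\iint_{\epsilon<|s|,|t|<1/\epsilon}|\Phi(s,t)|^2\,\frac{ds\,dt}{st}. \tag{20}$$
We keep $f_0$ and $\varphi_0$ from Appendix A.4.

*Part (a).* Take i.i.d. steps with density $f_0(x)f_0(y)\{1+\cos2(x-y)\}$. Their characteristic function is
$$\varphi_0(s)\varphi_0(t)+\tfrac12\varphi_0(s-2)\varphi_0(t+2)+\tfrac12\varphi_0(s+2)\varphi_0(t-2).$$
By Lemma 3, the data have the same law as under the step density $f_0\otimes f_0$.

At most one of the three terms is nonzero at any point. So $|\Phi|^2$ is the sum of their $2h$th powers, with $h=2$ under (S). The first contributes zero to (20) by symmetry. The other two are nonnegative, not identically zero, and supported where $st<0$. Hence $\tau>0$. Replacing $y$ by $-y$ gives a model with $\tau<0$ and the same law of the data.

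*Part (b).* Put
$$\chi_0(s,t)=\varphi_0(s)\varphi_0(t),\qquad\chi_1(s,t)=\sum_{j\in\mathbb Z}\chi_0(s-2j,t+2j).$$
Let $\mathcal F_r$ be the $2\pi$-periodic Fejér kernel of order $r$, normalised to have mean one. The probability densities $f_0(x)f_0(y)\mathcal F_r(2x-2y)$ have characteristic functions converging pointwise to the continuous function $\chi_1$. So $\chi_1$ is a characteristic function. Both $\chi_0$ and $\chi_1$ have margins $f_0$.

Let $\lambda=\log(2N)$. For $i=0,1$, consider the Lévy process whose steps have characteristic function
$$\phi_i(s,t)=\exp\big\{-\tfrac\lambda2(s+t)^2+\lambda(\chi_i(s,t)-1)\big\}.$$
It is a common Brownian motion plus a compound Poisson process. Each daily margin has variance $26\lambda$ and a Gaussian component of variance $2\lambda$. Therefore
$$M(F)=M(G)\le(4\pi\lambda)^{-1/2}\sqrt{52\lambda}<3,$$
and both processes belong to $\mathcal L$.

Given that it contains at least one jump, a step has characteristic function
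$$e^{-\lambda(s+t)^2/2}\,\frac{e^{\lambda\chi_i}-1}{e^\lambda-1}.$$
Lemma 3 applies to this pair of functions. So the two laws of the data agree conditionally on every step containing a jump. This event has the same probability in both models. The total variation distance between the two laws is thus at most $Ne^{-\lambda}=\frac12$.

For the daily return we have $|\Phi|^2=\phi_i^4$, and
$$\phi_1^4-\phi_0^4=\sum_{j\ne0}g(s-2j,t+2j),\qquad g=e^{-2\lambda(s+t)^2-4\lambda}\big(e^{4\lambda\chi_0}-1\big)\ge0.$$
The function $g$ vanishes outside $(-1,1)^2$. So every term of the sum is supported where $st<0$, and $|st|\le9$ on the support of the term $j=1$. By (20),
$$\tau_1-\tau_0\ge\frac1{9\pi^2}\iint g.$$
For $|s|,|t|\le\lambda^{-1/2}$ we have $\chi_0\ge1-12/\lambda$, and hence $g\ge e^{-8}(e^{-48}-e^{-4\lambda})$. Thus $\tau_1-\tau_0\ge c/\lambda$ for large $N$.

The two laws of the data have a common part of mass at least $\frac12$. So any estimator satisfies
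$$E_0|\hat\tau-\tau_0|+E_1|\hat\tau-\tau_1|\ge\tfrac12(\tau_1-\tau_0),$$
which is the first bound.

Finally, $\tau=4\int C\,dC-1$, and $\int C_0\,dC_1=\int C_1\,dC_0$ for any two copulas. Hence $|\tau_1-\tau_0|\le8\|C_1-C_0\|_\infty$. The same two-point argument gives the second bound. ∎
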